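\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pgtsp}{P_{\mathrm{gtsp}}}
\DeclareMathOperator{\gap}{gap}

\title{How Well Can the Graphical Traveling Salesperson Problem Be Formulated in the Original Space?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Walter (2021) used a graph made of three parallel paths to show that the tours of the Graphical Traveling Salesperson Problem cannot be described by a mixed-integer program whose only integer variables are the edge multiplicities.
  We ask whether parallel paths are the only obstruction, and how much they cost.
  Let $\Theta_k$ consist of three parallel paths of length $k$.
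  We show that some program of this kind always has exactly the optimal tours as its optimal solutions if and only if the graph has no $\Theta_2$ minor.
  Simply omitting the parity constraints always gives the correct optimal value if and only if there is no $\Theta_3$ minor.
  If there is no $\Theta_{k+1}$ minor, it loses a factor of at most $(4k-6)/(3k-4)$, which is tight for every $k \geq 2$.
  For arbitrary graphs we improve on the classical factor $4/3$: with integrality only on the edge variables, polynomially separable constraints achieve $6/5$, and polynomially many achieve $6/5+\varepsilon$.
  Finally, the program conjectured by Naddef to be exact fails on a graph with $25$ nodes, but is always within $19/15$.
\end{abstract}

\section{Introduction}

Consider a connected simple graph $G=(V,E)$ with at least two nodes and costs $c \in \R^E_{>0}$.
We write $\delta(S)$ for the set of edges leaving $S \subseteq V$, and $x(F)$ for $\sum_{e \in F} x_e$.
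The \emph{cut program} is
\begin{subequations}
  \label{cut}
  \begin{alignat}{2}
    \min \quad c^\intercal x & \\
    \text{s.t.} \quad x(\delta(S)) &\geq 2 &\quad& \forall \varnothing \neq S \subsetneq V \\
    x_e &\in \Z_{\geq 0} && \forall e \in E.
  \end{alignat}
\end{subequations}
A \emph{tour} is a feasible solution in which every node has even degree.
The Graphical Traveling Salesperson Problem (GTSP) asks for a cheapest tour~\cite{CFN}, and $\Pgtsp(G)$ denotes the convex hull of all tours.
Since two copies of any edge can be added to a tour, every vector that dominates a point of $\Pgtsp(G)$ belongs to $\Pgtsp(G)$.

We say that a mixed-integer program (MIP) is \emph{in the original space} if the $x_e$ are its only integer variables.
Continuous auxiliary variables are allowed.
Naddef asked for a simple MIP of this kind that solves the GTSP.
He conjectured that it suffices to add the \emph{path}, \emph{wheelbarrow} and \emph{bicycle} inequalities of~\cite{CFN} to~\eqref{cut}; see~\cite[Section~4.2]{CS}.
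Carr and Simonetti~\cite{CS} showed that the conjecture implies $\mathsf{NP}=\mathsf{coNP}$, and that no polynomially separable system works unless $\mathsf{P}=\mathsf{NP}$.
Walter~\cite{Walter} then observed that no MIP in the original space has exactly the tours as its solutions: in $K_{2,3}$, two optimal tours have an integral midpoint that is not a tour.

A \emph{theta} consists of two nodes joined by three internally disjoint paths.
We denote by $\Theta_k$ the theta whose paths all have length $k$, so Walter's graph is $\Theta_2$.
As $\Theta_k$ has maximum degree three, it is a minor of $G$ if and only if $G$ contains a theta whose paths all have length at least $k$.
In this note we ask \emph{whether thetas are the only obstruction to working in the original space, and how much they cost}.

Let $\gap(G)$ be the supremum, over all $c>0$, of the cost of an optimal tour divided by the optimal value of~\eqref{cut}.
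Monma, Munson and Pulleyblank~\cite{MMP} proved that $\gap(G) \leq 4/3$, and the graphs $\Theta_k$ show that this constant is best possible.
Fonlupt and Naddef~\cite{FN} characterized the graphs for which the \emph{linear relaxation} of~\eqref{cut} describes $\Pgtsp(G)$ by three excluded minors, one of which is $\Theta_3$; see also~\cite{CFP}.
Our first two results show that once $x$ is integral, only thetas matter.

\begin{theorem}
  \label{thm_solutions}
  The following are equivalent.
  \begin{enumerate}
    \item[(i)] $G$ has no $\Theta_2$ minor.
    \item[(ii)] For every $c>0$, all optimal solutions of~\eqref{cut} are tours.
    \item[(iii)] There is a MIP in the original space whose optimal $x$-vectors are, for every $c>0$, exactly the optimal tours.
  \end{enumerate}
\end{theorem}

\begin{theorem}
  \label{thm_gap}
  Suppose that $G$ has a $\Theta_2$ minor, and let $k$ be the largest integer such that $\Theta_k$ is a minor of $G$. Then
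  \[
    \frac{4k-2}{3k} \;\leq\; \gap(G) \;\leq\; \frac{4k-6}{3k-4},
  \]
  and the upper bound is best possible for every $k \geq 2$.
  In particular, a graph has gap $1$ if and only if it has no $\Theta_3$ minor.
\end{theorem}

Thus the distance of $\gap(G)$ from $4/3$ is determined, up to a factor of three, by the largest $\Theta_k$ minor.
Our main result says that a substantial part of this loss can be avoided on all graphs without leaving the original space.
Consider the following system, in which $y$ and $d$ are \emph{continuous}:
\begin{subequations}
  \label{mip}
  \begin{align}
    & x = y + 2d, \quad x \in \Z^E, \quad y \in [0,1]^E, \quad d \in \R^E_{\geq 0}, \label{mip_split} \\
    & y(F) - y(\delta(S) \setminus F) \leq |F|-1 \quad \forall S \subseteq V,~ F \subseteq \delta(S),~ |F| \text{ odd}, \label{mip_parity} \\
    & y + d \text{ dominates a convex combination of spanning trees}, \label{mip_tree} \\
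    & x(\delta(S)) + x(\delta(S')) \geq 4 + 2d_e. \label{mip_pair}
  \end{align}
\end{subequations}
Constraint~\eqref{mip_pair} is imposed for every edge $e=\{a,b\}$, every node $v \notin e$, and all sets $S,S'$ with $a \in S \subseteq V \setminus \{b,v\}$ and $b \in S' \subseteq V \setminus \{a,v\}$.

\begin{theorem}
  \label{thm_mip}
  Every tour extends to a solution of~\eqref{mip}, and every solution of~\eqref{mip} satisfies $\frac65 x \in \Pgtsp(G)$.
  The linear constraints can be separated in polynomial time.

  If~\eqref{mip_parity} is imposed only for $|F| \leq L$, where $L \geq 1$ is an integer, then every solution satisfies $(\frac65+\frac1L) x \in \Pgtsp(G)$.
  This system can be written as a MIP in the original space of size $|V|^{O(L)}$.
\end{theorem}

Hence an optimal tour costs at most $6/5$ times the minimum of $c^\intercal x$ over~\eqref{mip}.
To our knowledge, no factor below $4/3$ was known for any polynomially separable MIP in the original space.
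The constraints themselves are close to known ones.
Carr and Simonetti~\cite{CS} use the splitting in~\eqref{mip_split}, the tree constraint, and~\eqref{mip_parity} and~\eqref{mip_pair} for single nodes, but they require $y$ to be integral.
Ermel and Walter~\cite{EW} study~\eqref{mip_parity} and explain why it typically has no effect on its own.

The same methods settle Naddef's conjecture without any complexity assumption.

\begin{theorem}
  \label{thm_naddef}
  Add all path, wheelbarrow and bicycle inequalities to~\eqref{cut}.
  Every solution of the resulting program satisfies $\frac{19}{15}x \in \Pgtsp(G)$.
  If $G$ is the Petersen graph with every edge subdivided once and all costs are $1$, then the program has value at most $30$, while every tour costs at least $32$.
\end{theorem}

We do not know whether $6/5$ and $19/15$ are tight for these two programs.
Our proofs use three ideas from approximation algorithms for the TSP.
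Deleting edges of a parity correction instead of doubling them is due to M\"omke and Svensson~\cite{MS}.
Seb\H{o} and Vygen~\cite{SV} combined this with ear decompositions.
Haddadan, Newman and Ravi~\cite{HNR} contract an even subgraph that meets all small cuts and pack spanning trees in the resulting graph.

\section{Construction of tours}

In this section $H$ is a $2$-edge-connected graph, possibly with parallel edges.
A \emph{cut} is a nonempty edge set of the form $\delta(S)$, and it is \emph{odd} if it has an odd number of edges.
The symmetric difference of two distinct cuts is a cut.
A \emph{join} is an edge set $J$ such that all degrees in $H-J$ are even.
A join meets every odd cut in an odd number of edges.
We need two classical facts.
\begin{enumerate}
  \item[(F1)] If $u \geq 0$ satisfies $u(D) \geq 1$ for every odd cut $D$, then there is a random join $J$ with $\Pr[e \in J] \leq u_e$ for all edges $e$~\cite{EJ}.
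  In particular, this applies to $u \equiv 1/3$.
  \item[(F2)] A $\lambda$-edge-connected graph has a random spanning tree that contains each edge with probability at most $2/\lambda$.
  Indeed, after doubling all edges there are $\lambda$ edge-disjoint spanning trees~\cite{NW,Tutte}.
\end{enumerate}
The \emph{load} of an edge in a random tour is its expected multiplicity.

\begin{lemma}
  \label{lem_tour}
  Let $J$ be a join and let $R$ be an edge set such that $H-R$ is connected.
  Use the edges outside $J$ once, those of $J \setminus R$ twice, and those of $J \cap R$ not at all.
  The result is a tour of $H$.
  If $J$ and $R$ are random and independent, then the load of $e$ is
  \[
    1 + \Pr[e \in J] \cdot (1 - 2\Pr[e \in R]).
  \]
\end{lemma}

\begin{proof}
  The degrees have the same parity as in $H-J$, and the support contains $H-R$.
  The multiplicity of $e$ is $1 + [e \in J] - 2[e \in J][e \in R]$.
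\end{proof}

Call two edges \emph{equivalent} if they are equal or form a cut.
Taking symmetric differences shows that this is an equivalence relation.
Let $s(e)$ be the size of the class of $e$.
We call $e$ \emph{short} if $s(e) \leq 2$ and \emph{long} otherwise.
Deleting three equivalent edges leaves three components.
Each of them is left by at least two edges, so the three edges join the components in a triangle; see Figure~\ref{fig}.

\begin{figure}[htb]
  \centering
  \begin{tikzpicture}[v/.style={circle,draw,thick,inner sep=0mm,minimum size=2.5mm},
                      w/.style={circle,draw,thick,inner sep=0mm,minimum size=7mm}]
    \begin{scope}
      \node[v] (s) at (0,0) {}; \node[v] (t) at (3,0) {};
      \foreach \i/\h in {1/0.7,2/0,3/-0.7} {
        \node[v] (a\i) at (1,\h) {}; \node[v] (b\i) at (2,\h) {};
        \draw[thick] (s) -- (a\i) -- (b\i) -- (t);
      }
    \end{scope}
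    \begin{scope}[xshift=4cm]
      \node[v] (s) at (0,0) {}; \node[v] (t) at (3,0) {};
      \foreach \i/\h in {1/0.7,2/0,3/-0.7} {
        \node[v] (a\i) at (1,\h) {}; \node[v] (b\i) at (2,\h) {};
      }
      \draw[thick] (s) -- (a1) -- (b1) -- (t) -- (b3) -- (a3) -- (s);
      \draw[thick] (s) to[bend left=15] (a2); \draw[thick] (s) to[bend right=15] (a2);
      \draw[thick] (b2) to[bend left=15] (t); \draw[thick] (b2) to[bend right=15] (t);
    \end{scope}
    \begin{scope}[xshift=8.3cm]
      \node[w] (p) at (0,0.6) {$S$}; \node[w] (q) at (2,0.6) {$S'$}; \node[w] (r) at (1,-0.6) {};
      \draw[thick] (p) -- node[above] {$e$} (q) -- (r) -- (p);
    \end{scope}
  \end{tikzpicture}
  \caption{Left: $\Theta_3$, whose nine edges form a solution of~\eqref{cut}.
  Middle: an optimal tour for unit costs, with ten edges.
  Right: the components left by deleting a long edge $e$ and two edges equivalent to it.}
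  \label{fig}
\end{figure}

\begin{lemma}
  \label{lem_drop}
  For every join $J$ there is a random tour with load $1$ on each $e \notin J$ and load at most $2-\frac{2}{3s(e)}$ on each $e \in J$.
  If $J$ contains no cut with three edges, then the latter bound improves to $2-\frac{1}{s(e)}$.
\end{lemma}

\begin{proof}
  Choose a uniformly random representative from every class.
  Obtain $H'$ from $H$ by contracting all edges except the representatives that lie in $J$.
  Every cut of $H'$ is a cut of $H$ that is contained in $J$ and has no two equivalent edges.
  Hence $H'$ is a single node or is $\lambda$-edge-connected, with $\lambda=3$ in general and $\lambda=4$ under the additional assumption.

  Take a random spanning tree of $H'$ as in~(F2), and let $R$ consist of the representatives in $J$ that are not in the tree.
  Then $H-R$ is connected, and each $e \in J$ lies in $R$ with probability at least $(1-2/\lambda)/s(e)$.
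  Now apply Lemma~\ref{lem_tour}.
\end{proof}

\begin{lemma}
  \label{lem_uniform}
  $H$ has a random tour with load at most $7/6$ on short edges and at most $4/3$ on long edges.
\end{lemma}

\begin{proof}
  Take a random join $J$ that contains each edge with probability at most $1/3$.
  A cut with three edges meets $J$ at least once, and at most once in expectation.
  So it always meets $J$ exactly once.
  By the second part of Lemma~\ref{lem_drop}, we obtain loads of at most $1+\frac13(1-\frac{1}{s(e)})$.
\end{proof}

Now let $x \in \Z^E_{\geq 0}$ have connected spanning support in $G$.
Obtain $H_x$ from $G$ by deleting the edges with $x_e=0$, contracting those with $x_e \geq 2$, and deleting loops.
All its edges have $x_e=1$.
We identify a node set $S$ of $H_x$ with its preimage in $V$.
Then $x(\delta(S))$ is the number of edges of $H_x$ that leave $S$.

\begin{lemma}
  \label{lem_lift}
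  Let $\alpha \geq 1$.
  If $H_x$ is a single node or has a random tour with all loads at most $\alpha$, then $\alpha x \in \Pgtsp(G)$.
\end{lemma}

\begin{proof}
  In each contracted node set fix a spanning tree of edges with $x_e \geq 2$.
  A tour of $H_x$, viewed in $G$, gives odd degree to an even number of nodes of that set.
  We can therefore make all degrees even by using each tree edge once or twice.
  This yields a random tour of $G$ whose load vector is dominated by $\alpha x$.
\end{proof}

\section{Exclusion of thetas}

We first determine the optimal tours for costs that are concentrated on a theta.
Let $\Theta \subseteq G$ be a theta with paths $P_1,P_2,P_3$ of lengths $k_1,k_2,k_3 \geq 2$, and give each edge of $P_i$ a cost $\gamma_i>0$.
Extend $\Theta$ to a connected spanning subgraph of $G$ by adding edges that create no new cycles, and give them cost $\varepsilon>0$.
Give all other edges a cost so large that no optimal tour uses them.
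An optimal tour of $G$ then consists of an optimal tour of $\Theta$ and two copies of each added edge.

In a tour of $\Theta$, the multiplicities along one path have equal parity, and at most one of them is zero.
The number of paths with odd multiplicities is zero or two.
So a minimal tour of $\Theta$ is of one of two kinds.
\begin{itemize}
  \item It doubles all but one edge of some $P_i$ and uses the other two paths once.
  This costs $c(\Theta)+(k_i-2)\gamma_i$.
  \item It doubles a spanning tree, which omits one edge from each of two paths $P_i$ and $P_j$.
  With $P_l$ the third path, this costs $c(\Theta)+(k_i-2)\gamma_i+(k_j-2)\gamma_j+k_l\gamma_l$.
\end{itemize}
Hence an optimal tour of $\Theta$ is of the first kind and has cost
\begin{equation}
  \label{theta_cost}
  c(\Theta)+\min_i \,(k_i-2)\gamma_i.
\end{equation}

Next, we describe the optimal solutions of the cut program.

\begin{lemma}
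  \label{lem_ears}
  Let $k \geq 1$, suppose that $G$ has no $\Theta_{k+1}$ minor, and let $x$ be optimal for~\eqref{cut}.
  Every block $H$ of the support of $x$ is either a single edge with $x_e=2$, or is $2$-connected with $x_e=1$ on all its edges.
  In the latter case, $H$ has an open ear decomposition that starts with a cycle $C$ and in which all further ears have length between $2$ and $k$.
\end{lemma}

\begin{proof}
  A bridge of the support has $x_e=2$.
  If $e$ lies on a cycle of the support and $x_e \geq 2$, then every cut containing $e$ has value at least $3$, so $x_e$ could be decreased.
  This proves the first claim.

  Let $C$ be a longest cycle of a $2$-connected block $H$.
  A \emph{$C$-path} is a path with distinct ends on $C$ that has no inner node and no edge in $C$.
  If a $C$-path has length $\ell$, then both arcs of $C$ between its ends have length at least $\ell$, since $C$ is longest.
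  This gives a $\Theta_\ell$ minor, so $\ell \leq k$.

  Take any open ear decomposition $C,Q_1,\dots,Q_r$ of $H$.
  The graph $C \cup Q_1 \cup \dots \cup Q_i$ is $2$-connected, so by Menger's theorem it contains a $C$-path through any given edge of $Q_i$.
  The inner nodes of $Q_i$ have degree two in this graph and do not lie on $C$.
  Hence that $C$-path contains all of $Q_i$, and $Q_i$ has length at most $k$.
  An ear of length $1$ could be deleted from $x$, contradicting optimality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_solutions}]
  If~(i) holds, then by Lemma~\ref{lem_ears} with $k=1$, every block of an optimal solution is a doubled edge or a cycle.
  This gives~(ii).
  If~(ii) holds, then~\eqref{cut} itself is a MIP as in~(iii).

  Suppose that~(iii) holds and that $G$ contains a theta with $2 \leq k_1 \leq k_2 \leq k_3$.
  We use the midpoint argument of~\cite{Walter}.
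  Take the costs above with $\gamma_1=\gamma_2=\gamma_3=1$.
  By~\eqref{theta_cost}, the two tours that omit the first and the second edge of $P_1$, respectively, are optimal.
  Their midpoint is integral.
  Averaging the continuous variables as well shows that it is optimal for the MIP.
  But it has odd degree at the first node of $P_1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_gap}]
  For $k=2$ the lower bound equals $1$ and is trivial.
  For a theta in $G$ with $k_1,k_2,k_3 \geq 3$, take $\gamma_i=1/(k_i-2)$.
  Using each edge of the theta once and each added edge twice is feasible for~\eqref{cut}.
  Letting $\varepsilon \to 0$, we obtain from~\eqref{theta_cost} that
  \begin{equation}
    \label{theta_bound}
    \gap(G) \geq 1+\Bigl(\frac{k_1}{k_1-2}+\frac{k_2}{k_2-2}+\frac{k_3}{k_3-2}\Bigr)^{-1}.
  \end{equation}
  If all $k_i \geq k \geq 3$, then the right-hand side is at least $(4k-2)/(3k)$.
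  If $G$ is itself a theta with $k_1=k$ and $k_2,k_3 \to \infty$, then it tends to $(4k-6)/(3k-4)$.
  So the upper bound cannot be improved.

  To prove the upper bound, put $\rho=(k-2)/(3k-4) \in [0,1/3)$ and let $x$ be optimal for~\eqref{cut}.
  Tours of the blocks of its support add up to a tour of $G$.
  It therefore suffices to find, in each $2$-connected block $H$, a random tour with all loads at most $1+\rho$.

  Take the ear decomposition of Lemma~\ref{lem_ears}.
  Let $R$ contain one uniformly random edge from every ear other than $C$.
  Then $H-R$ is connected, and $\Pr[e \in R] \geq 1/k$ for all $e \notin C$.
  Independently, choose a join $J$ as follows.
  With probability $3\rho$, sample it from~(F1) with $u \equiv 1/3$.
  Otherwise, let it consist of all edges of $H$ outside $C$.
  An edge of $C$ lies in $J$ with probability at most $\rho$, and any other edge with probability at most $1-2\rho$.
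  By Lemma~\ref{lem_tour}, the edges of $C$ have load at most $1+\rho$, and the other edges have load at most
  \[
    1+(1-2\rho)\Bigl(1-\frac2k\Bigr) = 1+\frac{k}{3k-4}\cdot\frac{k-2}{k} = 1+\rho .
  \]
  The last statement of the theorem follows from the two bounds and Theorem~\ref{thm_solutions}.
\end{proof}

If $G$ has no $\Theta_3$ minor, then all ears in Lemma~\ref{lem_ears} have length $2$.
Doubling the first edge of every ear and omitting the second gives a tour, and so does the reverse choice.
On these graphs, every optimal solution of~\eqref{cut} is therefore the midpoint of two optimal tours, just as in Walter's example.
We leave open whether every graph with a $\Theta_3$ minor has a theta for which~\eqref{theta_bound} holds with equality.

\section{Existence of an approximate formulation}

\begin{proof}[Proof of Theorem~\ref{thm_mip}]
  \emph{Validity.}
  For a tour $x$, let $y_e = x_e \bmod 2$ and $d_e=\lfloor x_e/2 \rfloor$.
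  Then~\eqref{mip_parity} holds because $x(\delta(S))$ is even.
  Constraint~\eqref{mip_tree} holds because $y+d \geq 1$ on the support of $x$.

  In~\eqref{mip_pair}, both cuts contain $e$ and have even positive value.
  This settles the cases $d_e=0$ and $d_e \geq 2$.
  For $d_e=1$, a violation would require both cuts to have value $2$.
  Then $e$ would be the only edge of the tour leaving $S$, and the only one leaving $S'$.
  No edge of the tour would leave $S \cup S'$, although $v \notin S \cup S'$.
  This is impossible.

  \emph{Size and separation.}
  Constraint~\eqref{mip_tree} has an extended formulation of polynomial size~\cite{Martin}.
  For fixed $e=\{a,b\}$ and $v$, the sets $S$ and $S'$ in~\eqref{mip_pair} vary independently.
  By the max-flow min-cut theorem, these inequalities say that there are two flows, from $a$ to $\{b,v\}$ and from $b$ to $\{a,v\}$, each respecting the capacities $x$, whose values sum to at least $4+2d_e$.

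  The inequalities~\eqref{mip_parity} can be separated in polynomial time~\cite{PR,LRT}.
  To write those with $|F| \leq L$ compactly, fix $F$ and a partition of the endnodes of its edges into sets $A$ and $A'$ such that every edge of $F$ joins $A$ to $A'$.
  The inequalities with $A \subseteq S \subseteq V \setminus A'$ say that $G-F$ with capacities $y$ has a flow from $A$ to $A'$ of value at least $y(F)-|F|+1$.
  There are $|V|^{O(L)}$ choices of $F$ and $A$, and all flow variables are continuous.

  \emph{Approximation.}
  Let $(x,y,d)$ be a solution.
  Put $\eta=0$ for the full system and $\eta=1/(L+1)$ for the restricted one.
  Edges with $x_e=0$ have $y_e=d_e=0$, so by~\eqref{mip_tree} the support of $x$ is connected and spanning.
  Let $H=H_x$.
  By Lemma~\ref{lem_lift} we may assume that $H$ has at least two nodes.
  On the edges of $H$ we have $x_e=1$, and we define
  \[
    u_e = 1-y_e = 2d_e \in [0,1].
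  \]
  Each of the three constraint classes gives one property of $u$.

  First, by~\eqref{mip_tree} there is a random spanning tree of $G$ that contains each edge with probability at most $y_e+d_e$.
  For edges of $H$ this bound equals $1-u_e/2$.
  Let $R$ be the set of edges of $H$ outside the tree.
  Then $H-R$ is connected and $\Pr[e \in R] \geq u_e/2$.

  Second, let $D$ be an odd cut of $H$ with shore $S$.
  Inequality~\eqref{mip_parity} for $S$ and $F=D$ reads $u(D) \geq 1$.
  This inequality is present unless $|D| \geq L+1$ in the restricted system.
  In either case, $\sum_{e \in D}(u_e+\eta) \geq 1$.
  A bridge of $H$ would have $u_e=1$ and would lie in $R$ with positive probability, so $H$ is $2$-edge-connected.
  By~(F1), there is a random join $J$ with $\Pr[e \in J] \leq u_e+\eta$.

  Third, $u_e=0$ for every long edge $e$.
  To see this, delete $e$ and two edges equivalent to it.
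  Let $S$ and $S'$ be the components containing the ends of $e$, and take $v$ in the third component, as in Figure~\ref{fig}.
  Then $x(\delta(S))=x(\delta(S'))=2$, and~\eqref{mip_pair} forces $d_e=0$.

  Choose $J$ and $R$ independently.
  Lemma~\ref{lem_tour} gives a random tour with loads at most
  \[
    1+(u_e+\eta)(1-u_e) \;\leq\;
    \begin{cases}
      5/4+\eta & \text{if $e$ is short,} \\
      1+\eta & \text{if $e$ is long.}
    \end{cases}
  \]
  Use this tour with probability $2/5$, and the tour of Lemma~\ref{lem_uniform} with probability $3/5$.
  Since
  \[
    \frac25\cdot\frac54+\frac35\cdot\frac76=\frac65
    \qquad\text{and}\qquad
    \frac25\cdot 1+\frac35\cdot\frac43=\frac65,
  \]
  all loads are at most $\frac65+\frac25\eta$.
  Lemma~\ref{lem_lift} completes the proof.
\end{proof}

\section{Strength of the path inequalities}

We recall the inequalities of~\cite{CFN}.
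Let $p \geq 3$ be odd.
Partition $V$ into sets $A$, $Z$ and nonempty sets $B^i_j$ for $1 \leq i \leq p$ and $1 \leq j \leq n_i$, where $n_i \geq 2$.
Let $T_i=\bigcup_j B^i_j$.
For $\theta \in [0,1)$, let $S_\theta$ be the union of $A$ and all $B^i_j$ with $(j-1)/(n_i-1) \leq \theta$.
The associated inequality can be written as
\begin{equation}
  \label{path}
  \int_0^1 x(\delta(S_\theta))\,\mathrm{d}\theta+\sum_{i=1}^p \frac{x(\delta(T_i))-2}{n_i-1} \;\geq\; p+1 .
\end{equation}
It is a path, wheelbarrow or bicycle inequality according to whether none, one or both of $A$ and $Z$ are empty.
We admit all such partitions, as in the complete graph on $V$.

\begin{lemma}
  \label{lem_all_short}
  If $G$ is $2$-edge-connected and all its edges are short, then the all-ones vector satisfies every inequality~\eqref{path}.
\end{lemma}

\begin{proof}
  Fix $i$ and drop it from the notation.
  For each \emph{position} $j \in \{1,\dots,n-1\}$, let $m_j$ be the number of edges that cross it, meaning that they join $B_1 \cup \dots \cup B_j$ to $B_{j+1} \cup \dots \cup B_n$.
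  These edges lie in $\delta(S_\theta)$ for an interval of values $\theta$ of length $1/(n-1)$.
  We show that
  \begin{equation}
    \label{tooth}
    \sum_{j=1}^{n-1} m_j+|\delta(T)|-2 \geq \frac32(n-1).
  \end{equation}
  Dividing by $n-1$ and summing over $i$ then shows that the left-hand side of~\eqref{path} is at least $3p/2 \geq p+1$.

  Suppose that $z$ positions have $m_j=0$ and $\sigma$ positions have $m_j=1$.
  Split $T$ at these positions into $z+\sigma+1$ consecutive parts.
  Let $\sigma_1$ be the number of edges that join consecutive parts.
  Every other edge between different parts crosses at least two of the $\sigma$ positions, so there are at most $(\sigma-\sigma_1)/2$ of them.

  Every part $U$ has $|\delta(U)| \geq 2$.
  Suppose that two consecutive parts $U,U'$ are joined by an edge, which is then the only edge between them.
  If $|\delta(U)|=|\delta(U')|=2$, then $\delta(U) \cup \delta(U')$ would consist of three equivalent edges.
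  So one of the two cuts has at least three edges.
  Consequently, at least $\sigma_1/2$ parts have $|\delta(U)| \geq 3$, and
  \[
    |\delta(T)| \geq 2(z+\sigma+1)+\frac{\sigma_1}{2}-2\sigma_1-(\sigma-\sigma_1) \geq 2+2z+\frac{\sigma}{2}.
  \]
  Together with $\sum_j m_j \geq 2(n-1)-2z-\sigma$ and $\sigma \leq n-1$, this gives~\eqref{tooth}.
\end{proof}

The next lemma extends an observation of Carr and Simonetti~\cite[Section~4.3]{CS} about a node with three twice-subdivided edges.

\begin{lemma}
  \label{lem_comb}
  If a solution $x$ of~\eqref{cut} satisfies all inequalities~\eqref{path}, then every odd cut of $H=H_x$ contains a short edge.
\end{lemma}

\begin{proof}
  Otherwise, let $D=\{e_1,\dots,e_p\}$ be a smallest odd cut consisting of long edges.
  Since $H$ is $2$-edge-connected, $p \geq 3$.
  If a proper subset $D'$ of $D$ were a cut, then $D'$ or $D \setminus D'$ would be a smaller odd cut.
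  Hence both shores of $D$ are connected, and no two $e_i$ are equivalent.
  Let $K_i$ consist of $e_i$ and two other edges equivalent to it.

  We claim that all $K_j$ with $j \neq i$ lie in one component $X_i$ of $H-K_i$.
  Suppose first that $e_j$ and $e_l$, with $j,l \neq i$, lie in different components.
  The two shores of $D$ then contain two disjoint paths between these components in $H-e_i$.
  This is impossible, because a single edge separates the components in $H-e_i$.
  So all $e_j$ with $j \neq i$ lie in one component $X_i$.
  Moreover, $e_j$ is not a bridge of $X_i$.
  Otherwise each of its two sides would be incident with exactly one of the two edges leaving $X_i$, and $e_j$ would be equivalent to $e_i$.
  Thus $e_j$ lies on a cycle in $X_i$.
  A cycle meets every cut in an even number of edges, so this cycle contains $K_j$.
  The claim follows.

  Let $B^i_1$ and $B^i_2$ be the other two components of $H-K_i$, and let $T_i$ be their union.
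  For $j \neq i$, the components $B^j_1,B^j_2$ and the edges of $K_j$ form a connected subgraph that has no edge of $K_i$.
  This subgraph meets $X_i$ and therefore lies in $X_i$.
  So the sets $T_i$ are pairwise disjoint.

  Replace each $e_i$ by the edge of $K_i$ that joins $B^i_1$ to $B^i_2$.
  As this edge is equivalent to $e_i$, we again obtain a cut $\delta(S)$ with $p$ edges.
  The components $B^i_1$ and $B^i_2$ contain no edge of this cut, so we may number them such that $B^i_1 \subseteq S$ and $B^i_2 \cap S=\varnothing$.
  Take $n_i=2$ and $A=S \setminus \bigcup_i T_i$ in~\eqref{path}.
  Then $S_\theta=S$ for all $\theta$, and $x(\delta(T_i))=2$ for all $i$.
  The left-hand side of~\eqref{path} equals $p$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_naddef}]
  Let $x$ be a solution.
  By Lemma~\ref{lem_lift} we may assume that $H_x$ has at least two nodes.
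  By Lemma~\ref{lem_comb}, fact~(F1) applies to the incidence vector of the short edges of $H_x$.
  So $H_x$ has a join consisting of short edges.
  Lemma~\ref{lem_drop} turns it into a random tour with load $1$ on long edges and load at most $5/3$ on short edges.
  Use this tour with probability $1/5$, and the tour of Lemma~\ref{lem_uniform} with probability $4/5$.
  The loads on short and on long edges are at most
  \[
    \frac15\cdot\frac53+\frac45\cdot\frac76=\frac{19}{15}
    \qquad\text{and}\qquad
    \frac15\cdot 1+\frac45\cdot\frac43=\frac{19}{15},
  \]
  respectively.
  Lemma~\ref{lem_lift} gives $\frac{19}{15}x \in \Pgtsp(G)$.

  Now let $G$ be the subdivided Petersen graph.
  The Petersen graph is $3$-edge-connected, so all $30$ edges of $G$ are short.
  By Lemma~\ref{lem_all_short}, the all-ones vector is feasible, and it has cost $30$.

  For the tours we argue as in~\cite[Theorem~3]{CS}.
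  The cost of a tour is the sum of the degrees of the $15$ subdivision nodes, so it is even and at least $30$.
  In a tour of cost $30$, each subdivided edge has multiplicities $(1,1)$, $(2,0)$ or $(0,2)$.
  Those of the first type would form a connected spanning subgraph of the Petersen graph with even degrees, that is, a Hamiltonian cycle.
  There is no such cycle, so every tour costs at least $32$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CS}
R.~D. Carr and N.~Simonetti.
A new integer programming formulation of the graphical traveling salesman problem.
In \emph{Proceedings of IPCO}, 2021.
Section and theorem numbers refer to arXiv:2006.04933.

\bibitem{CFP}
M.~Conforti, S.~Fiorini and K.~Pashkovich.
Cut dominants and forbidden minors.
arXiv:1502.07714, 2015.

\bibitem{CFN}
G.~Cornu\'ejols, J.~Fonlupt and D.~Naddef.
The traveling salesman problem on a graph and some related integer polyhedra.
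\emph{Mathematical Programming} 33, 1985.

\bibitem{EJ}
J.~Edmonds and E.~L. Johnson.
Matching, Euler tours and the Chinese postman.
\emph{Mathematical Programming} 5, 1973.

\bibitem{EW}
D.~Ermel and M.~Walter.
Parity polytopes and binarization.
arXiv:1803.10561, 2018.

\bibitem{FN}
J.~Fonlupt and D.~Naddef.
The traveling salesman problem in graphs with some excluded minors.
\emph{Mathematical Programming} 53, 1992.

\bibitem{HNR}
A.~Haddadan, A.~Newman and R.~Ravi.
Shorter tours and longer detours: uniform covers and a bit beyond.
arXiv:1707.05387, 2017.

\bibitem{LRT}
A.~N. Letchford, G.~Reinelt and D.~O. Theis.
Odd minimum cut sets and $b$-matchings revisited.
\emph{SIAM Journal on Discrete Mathematics} 22, 2008.

\bibitem{Martin}
R.~K. Martin.
Using separation algorithms to generate mixed integer model reformulations.
\emph{Operations Research Letters} 10, 1991.

\bibitem{MS}
T.~M\"omke and O.~Svensson.
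Removing and adding edges for the traveling salesman problem.
\emph{Journal of the ACM} 63, 2016.

\bibitem{MMP}
C.~L. Monma, B.~S. Munson and W.~R. Pulleyblank.
Minimum-weight two-connected spanning networks.
\emph{Mathematical Programming} 46, 1990.

\bibitem{NW}
C.~St.~J.~A. Nash-Williams.
Edge-disjoint spanning trees of finite graphs.
\emph{Journal of the London Mathematical Society} 36, 1961.

\bibitem{PR}
M.~W. Padberg and M.~R. Rao.
Odd minimum cut-sets and $b$-matchings.
\emph{Mathematics of Operations Research} 7, 1982.

\bibitem{SV}
A.~Seb\H{o} and J.~Vygen.
Shorter tours by nicer ears: $7/5$-approximation for the graph-TSP, $3/2$ for the path version, and $4/3$ for two-edge-connected subgraphs.
\emph{Combinatorica} 34, 2014.

\bibitem{Tutte}
W.~T. Tutte.
On the problem of decomposing a graph into $n$ connected factors.
\emph{Journal of the London Mathematical Society} 36, 1961.

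\bibitem{Walter}
M.~Walter.
The Graphical Traveling Salesperson Problem has no integer programming formulation in the original space.
arXiv:2106.10097, 2021.

\end{thebibliography}

\end{document}
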